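# An Eaves-Type Dichotomy for the Chvátal Rank of Rational Convex Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many rounds of Chvátal–Gomory cuts turn a rational polyhedron, or a compact convex set, into its integer hull. For unbounded convex quadratic sets this can fail, already with two inequalities in $\mathbb R^3$. We give a decidable condition on a rational convex quadratic system, with any number of inequalities, that separates the two behaviours. If it holds, the Chvátal rank is finite for every rational right-hand side and after every invertible rational affine change of variables. If it fails, then after a suitable half-integral translation the rank is infinite for all sufficiently large rational right-hand sides. For an individual set defined by rational convex polynomials, we show that the integer hull is reached in finitely many rounds on every bounded region, and that the rank is finite exactly when the integrality gaps of the facets are bounded.

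*Key words and phrases.* convex quadratic programming, Eaves theorem, recession cone, integer hull, Chvátal rank.

## 1. Introduction

We ask when cutting planes recover, in finitely many rounds, the convex hull of the integer solutions of

$$f_i(x)=x^TQ_ix+2(b^i)^Tx+\beta_i\le r_i,\qquad i\in I=\{1,\dots,m\},\tag{1.1}$$

where $x\in\mathbb R^n$, each $Q_i\succeq0$, and all data are rational. Let $C(r)$ be the real solution set, and write $C_M=C(M,\dots,M)$.

For a convex set $K$, put $K_{\mathbb Z}=\operatorname{conv}(K\cap\mathbb Z^n)$ and

$$K'=\Big\{x\in K: a^Tx\le\big\lfloor \sup_{y\in K}a^Ty\big\rfloor\ \text{ for all }a\in\mathbb Z^n\Big\},$$

where an infinite supremum imposes no restriction. Let $K^{(0)}=K$ and $K^{(k+1)}=(K^{(k)})'$. The *Chvátal rank* of $K$ is the least $k$ with $K^{(k)}=K_{\mathbb Z}$, or $\infty$ if there is none. Chvátal [3] and Schrijver [15] proved that it is finite for rational polyhedra and for compact convex sets.

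To treat (1.1), let $Y=\bigcap_{i\in I}\ker Q_i$ be the space of variables that occur only linearly. For $\mu\in\mathbb R^m$ write $f_\mu=\sum\mu_if_i$, $Q_\mu=\sum\mu_iQ_i$ and $b^\mu=\sum\mu_ib^i$. Call $\mu$ an *elimination* if $b^\mu\perp Y$, so that $f_\mu$ does not involve these variables. For $J\subset I$ and $M\ge0$, let

$$Z_J(M)=\{x\in C_M: f_i(x)\ge -M\ \text{ for all } i\in J\}.$$

This is the region where the constraints in $J$ are nearly tight. Our condition is:

$$Q_\mu x\ \text{ is bounded on } Z_{\operatorname{supp}\mu}(M),\ \text{ for every elimination }\mu\text{ and every }M\ge0.\tag{1.2}$$

It does not depend on the constants $\beta_i$ or $r_i$. It is a first-order sentence over the reals, so it is decidable by Tarski's theorem.

**Theorem 1.1** (Main result). *Consider a rational convex quadratic system* (1.1).

(a) *Suppose* (1.2) *holds. Then for every $r\in\mathbb Q^m$, every image of $C(r)$ under an invertible rational affine map has finite Chvátal rank. The integer hull of each such set has only finitely many tangent cones at integer points, up to $GL_n(\mathbb Z)$.*

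(b) *Suppose* (1.2) *fails. Then there are $t\in\{0,\frac12\}^n$ and $M_0$ such that $t+C(r)$ has infinite Chvátal rank for every $r\in\mathbb Q^m$ with $\min_i r_i\ge M_0$.*

The proof uses a result on individual sets, valid in any degree. Let $C$ be convex with $C_{\mathbb Z}\ne\emptyset$, and let $A$ be the affine hull of $C_{\mathbb Z}$. Each facet $F$ of $C_{\mathbb Z}$ is defined by a valid inequality $a^Tx\le\delta$ with $a\in\mathbb Z^n$ and $a^T(A\cap\mathbb Z^n)=\mathbb Z$. Its *gap* is

$$\gamma(F)=\sup\{a^Tx-\delta:x\in C\cap A\}.$$

Let $\Gamma(C)$ be the supremum of these gaps, with $\Gamma(C)=0$ if there are no facets.

**Theorem 1.2.** *Let $C\subset\mathbb R^n$ be defined by finitely many inequalities $f_i\le 0$, where the $f_i$ are convex polynomials with rational coefficients.*

(a) *The set $C_{\mathbb Z}$ is closed. For every bounded set $B$ there are a rational polytope $P$ and an integer $k$ with $C^{(k)}\cap B=C_{\mathbb Z}\cap B=P\cap B$.*

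(b) *The rank of $C$ is finite if and only if $C_{\mathbb Z}=\emptyset$ or $\Gamma(C)<\infty$. If $C_{\mathbb Z}$ is full-dimensional, then*

$$\log_{n+1}\Gamma(C)\le\operatorname{rank}C\le1+(c_n+1)\Gamma(C),$$

*where $c_n$ depends only on $n$.*

Our starting point is the paper of Nguyen, Nguyen and Sheu [12], which extends Eaves' boundedness criterion [10] from polyhedra to convex quadratic constraints. Their criterion also ignores the constants $\beta_i$. Their proof discards constraints that become slack along a direction of recession, as does the algorithm of Caron and Obuchowska [2]. We use this reduction repeatedly. Boundedness of the corresponding integer programs was studied by Obuchowska [13].

Meyer [11] proved that rational polyhedra have polyhedral integer hulls. For nonlinear sets, existence and closedness questions are treated by Bank and Mandel [1] and by Dey and Morán [9], and we claim no novelty for the closedness assertion in Theorem 1.2. Dadush, Dey and Vielma [7] showed that $K'$ is a rational polytope when $K$ is compact. More recently, Del Pia and Sommerfeld [8] studied attainment in mixed-integer quadratic programs, and Wei, Xu and Yu [17] studied Chvátal–Gomory cuts for the lifted hull of integer quadratic programming. We know of no earlier criterion for finite rank of (1.1). Our upper bound on the rank rests on Cook, Coullard and Turán [6]. Our lower bounds adapt the point-by-point method of Chvátal, Cook and Hartmann [4]; see also [5].

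The difficulty is that $C(r)$ may escape to infinity along curves, so its integer hull may have infinitely many facets. Under (1.2), an integer shear along $Y$ reduces the neighbourhood of any integer point to one of finitely many models. When (1.2) fails, the boundary has increasingly sharp ridges, and some half-integral translate of the lattice misses them.

Section 2 gives examples. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.1 and derives tests for (1.2) that use only linear algebra.

## 2. Examples

We use one fact from Lemma 3.1 below. If $K$ has rank $k$ and $v$ is an integer direction of recession, then $x+kv\in K_{\mathbb Z}$ for every $x\in K\cap(K+\mathbb Rv)_{\mathbb Z}$.

**Example 2.1.** For $x_1^2\le x_2$, the only elimination is $\mu=0$, so (1.2) holds. The integer hull has the infinitely many facets

$$(2N+1)x_1-x_2\le N(N+1),\qquad N\in\mathbb Z.$$

The real maximum of the left side is $N(N+1)+\frac14$, so the rank is one.

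**Example 2.2.** Let $C=\{x\in\mathbb R^3:x_1^2\le x_2,\ x_2^2\le x_3\}$. Here $Y$ is the $x_3$-axis and $\mu=(1,0)$ is an elimination. Condition (1.2) fails along the curve $(s,s^2,s^4)$.

To see the infinite rank directly, put $u=N^2+N+\frac12$ and $x=(N+\frac12,u,u^2)\in C$. Its first two coordinates form the midpoint of a facet in Example 2.1. That facet contains only two integer points. Hence the lowest point of $C_{\mathbb Z}$ above $x$ has third coordinate

$$\tfrac12\big(N^4+(N+1)^4\big)=u^2+(N+\tfrac12)^2.$$

Taking $v=e_3$ shows that the rank is at least $(N+\frac12)^2$ for every $N$.

**Example 2.3.** Let $C=\{x\in\mathbb R^3: 2x_1^2+x_2^2\le x_3,\ x_1^2+2x_2^2\le x_3\}$. The elimination $\mu=(1,-1)$ gives $f_\mu=x_1^2-x_2^2$, and (1.2) fails.

Put $s=x_1+x_2$. On $C\cap\big((\frac12,0,0)+\mathbb Z^3\big)$ we have $|x_1-x_2|\ge\frac12$, so

$$x_3-3Ns+3N^2\ \ge\ \tfrac34(s-2N)^2+\tfrac14|s|\ \ge\ \tfrac N2-1 .$$

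The left side vanishes at $(N,N,3N^2)\in C$. Thus $(\frac12,0,0)+C$ has infinite rank.

By Corollary 4.3, all ranks become finite if the second quadratic is replaced by $x_1^2+\frac12x_2^2$. They also become finite if the second constraint uses a new variable $x_4$ in place of $x_3$.

## 3. Proof of Theorem 1.2

In this section the $f_i$ are rational convex polynomials and $C=\{x:f_i(x)\le0,\ i\in I\}$. Let $Y$ be the rational subspace of directions $v$ along which every $f_i$ has a constant derivative $\ell_i(v)$. For (1.1) this is the space $Y$ above, and $\ell_i(v)=2(b^i)^Tv$. Put

$$R=\{v\in Y:\ell_i(v)\le0,\ i\in I\},\qquad L=R\cap(-R).$$

A nonincreasing convex polynomial on the real line is affine. Together with [14, Theorems 8.5–8.7], this shows that $R$ is the set of common directions of recession of the $f_i$. It is therefore the recession cone of every nonempty set $\{f_i\le r_i,\ i\in I\}$. Since $R$ is generated by integer vectors, $C_{\mathbb Z}+R=C_{\mathbb Z}$.

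The reduction of [2, 12] takes the following form.

**(D)** Let $G\ne L$ be a face of $R$, and let $v$ be an integer vector in its relative interior. The inequalities with $\ell_i=0$ on $G$ form a proper subsystem. If $x$ satisfies this subsystem, then $x+sv\in C$ for all large $s$. Thus the subsystem defines $C+\mathbb Rv=C+\operatorname{span}G$.

We also use three facts about a rational polyhedron $P\subset\mathbb R^n$, from [6, 15] and [16, Chapter 23]:

- $P'$ is a rational polyhedron.
- $F'=P'\cap F$ for every face $F$ of $P$.
- If $P\cap\mathbb Z^n=\emptyset$, then $P^{(c_n)}=\emptyset$, where $c_n$ depends only on $n$.

**Lemma 3.1.** *Let $K$ be a convex set of finite rank $k$, and let $v\in\mathbb Z^n$ satisfy $K+\mathbb R_+v\subset K$. Then $\tilde K=K+\mathbb Rv$ has rank at most $k$, and $x+kv\in K_{\mathbb Z}$ for every $x\in K\cap\tilde K_{\mathbb Z}$.*

*Proof.* All sets $\tilde K^{(j)}$ are invariant under translation along $v$. Let $x\in K\cap\tilde K'$, and let $a\in\mathbb Z^n$ have finite supremum $\sigma$ on $K$. Then $a^Tv\le0$. If $a^Tv=0$, the supremum on $\tilde K$ is also $\sigma$, so $a^T(x+v)\le\lfloor\sigma\rfloor$. If $a^Tv\le-1$, then $a^T(x+v)\le\sigma-1\le\lfloor\sigma\rfloor$. Hence $x+v\in K'$.

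It follows that $\tilde K'\subset K'+\mathbb Rv$. Also $K'+\mathbb R_+v\subset K'$. Repeating the argument with $K'$ gives, by induction,

$$x\in K\cap\tilde K^{(j)}\ \Longrightarrow\ x+jv\in K^{(j)}.$$

Take $j=k$. Both assertions follow, because $K_{\mathbb Z}+\mathbb Rv\subset\tilde K_{\mathbb Z}\subset\tilde K^{(k)}$. □

**Lemma 3.2.** *For every ball $B_\rho$ about the origin there is a finite $U\subset C\cap\mathbb Z^n$ with $C_{\mathbb Z}\cap B_\rho\subset\operatorname{conv}U$.*

*Proof.* We use induction on $m$, and may assume $S=C\cap\mathbb Z^n\neq\emptyset$. For each face $G\ne L$ of $R$, apply the induction hypothesis to the subsystem in (D), with radius $\rho+1$. Move the resulting finite set into $C$ by an integer multiple of $v$. We obtain a finite $U_G\subset S$ such that

$$y\in C_{\mathbb Z},\quad \operatorname{dist}(y,\operatorname{span}G)\le\rho+1\ \Longrightarrow\ y\in\operatorname{conv}U_G+\operatorname{span}G.\tag{3.1}$$

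Let $U_0$ be the union of the sets $U_G$. We claim that if $x\in C_{\mathbb Z}\cap B_\rho$ and $q\in S$ is sufficiently far from $L$, then the segment $[x,q]$ meets $\operatorname{conv}U_0+R$.

Suppose the pairs $(x_k,q_k)$ contradict this. Write a bar for projection onto $L^\perp$. Along a subsequence, $|\bar q_k|\to\infty$ and $\bar q_k/|\bar q_k|$ tends to a unit vector $w\in R\cap L^\perp$. This vector lies in the relative interior of a face $G\ne L$. Put

$$d_k=\operatorname{dist}(q_k-x_k,\operatorname{span}G)=o(|\bar q_k|),\qquad\tau_k=1/\max(1,d_k).$$

By (3.1),

$$x_k+\tau_k(q_k-x_k)=u_k+g_k,\qquad u_k\in\operatorname{conv}U_G,\quad g_k\in\operatorname{span}G.$$

Now $\bar g_k=\tau_k\bar q_k+O(1)$ and $\tau_k|\bar q_k|\to\infty$. So the direction of $\bar g_k$ tends to $w$, and $g_k\in G\subset R$ for large $k$. This contradiction proves the claim.

The remaining points $q\in S$ form finitely many classes modulo $L\cap\mathbb Z^n$. Add representatives to $U_0$, and put $P=\operatorname{conv}U_0+R$. Every segment $[x,q]$ with $x\in C_{\mathbb Z}\cap B_\rho$ and $q\in S$ now meets $P$.

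Write such an $x$ as a convex combination $\sum\lambda_jq_j$ of points of $S$, and choose $\tau_j\in[0,1]$ with $x+\tau_j(q_j-x)\in P$. Either some $\tau_j=0$, or $x$ is a convex combination of these points with weights proportional to $\lambda_j/\tau_j$. Thus $x\in P$. Finally, $R$ is generated by integer vectors, so the bounded set $P\cap B_\rho$ lies in the convex hull of finitely many points of $S$. □

**Lemma 3.3.** *If $C_{\mathbb Z}=\emptyset$, then $C^{(c_n)}=\emptyset$. Otherwise, let $a\in\mathbb Z^n$ and $\delta\in\mathbb Z$ be such that $a^Tx\le\delta$ on $C_{\mathbb Z}$. Then $\gamma=\sup_{x\in C}a^Tx-\delta$ is finite, and the inequality holds on $C^{(k)}$ whenever $k\ge1+(c_n+1)\max(\lfloor\gamma\rfloor,0)$.*

*Proof.* We first show that a system with no integer solution still has none after each $f_i$ is replaced by finitely many suitable linearizations at rational points.

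By (D), we may discard inequalities until $R=L$, without creating an integer solution. The remaining functions and their linearizations are invariant along $L$, and $\varphi=\max_if_i$ is coercive on $L^\perp$. Choose a sphere about $0$ in $L^\perp$ on which $\varphi>\max(\varphi(0),0)$. By compactness, the maximum $\psi$ of finitely many linearizations satisfies the same inequality on that sphere. Since $\psi$ is convex and $\psi(0)\le\varphi(0)$, it is positive outside the sphere. The projection of $\mathbb Z^n$ onto $L^\perp$ has finitely many points inside the sphere. Each is cut off by its own linearization.

If $C_{\mathbb Z}=\emptyset$, this gives a rational polyhedron containing $C$ and no integer point, which proves the first assertion.

Otherwise apply the same argument after adding the inequality $a^Tx\ge\delta+1$. We obtain a rational polyhedron $P\supset C$ whose integer points satisfy $a^Tx\le\delta$. Since $P$ has an integer point and a rational recession cone, $a^Tx$ is bounded above on $P$. Hence $\gamma<\infty$, and

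$$C'\subset P\cap\{a^Tx\le\delta+\lfloor\gamma\rfloor\}.$$

Suppose a rational polyhedron inside $P$ satisfies $a^Tx\le j$ for an integer $j>\delta$. Its face $a^Tx=j$ has no integer point, so it disappears after $c_n$ rounds. One more round gives $a^Tx\le j-1$. Repeating this proves the bound. □

*Proof of Theorem 1.2.* The case $C_{\mathbb Z}=\emptyset$ is covered by Lemma 3.3. Assume $C_{\mathbb Z}\neq\emptyset$.

(a) By Lemma 3.2, $C_{\mathbb Z}$ agrees with a rational polytope on each ball. So it is closed, and each ball meets only finitely many of its facets. Lemma 3.3, applied to the equations of $A$, gives $k_0$ with $C^{(k_0)}\subset C\cap A$. We take $k_0=0$ when $A=\mathbb R^n$.

We may assume that $B$ is a ball containing a relative interior point $o$ of $C_{\mathbb Z}$. If $x\in(A\cap B)\setminus C_{\mathbb Z}$, the segment $[o,x]$ leaves $C_{\mathbb Z}$ at a point of $B$. Then $x$ violates the inequality of a facet through that point. By Lemma 3.3, the inequalities of the facets that meet $B$ all hold after finitely many rounds. This proves (a).

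(b) The same argument shows that $C_{\mathbb Z}$ is cut out of $A$ by its facet inequalities. Lemma 3.3, applied to $C\cap A$, gives

$$\operatorname{rank}C\le k_0+1+(c_n+1)\Gamma(C).$$

For the lower bound, let $d=\dim C_{\mathbb Z}\ge1$, and let $a^Tx\le\delta$ define a facet, normalized as in Section 1. Choose affinely independent integer points $p_1,\dots,p_d$ on it, with barycentre $w$. Let $K\supset C_{\mathbb Z}$ be convex, and suppose that $x\in K\cap A$ has excess $g=a^Tx-\delta\ge1$. We claim that

$$x^+=\frac{dw+x}{d+1}\in K'.$$

Let $c\in\mathbb Z^n$ be bounded above on $K$, and put $\sigma=\lfloor\sup_{y\in K}c^Ty\rfloor$.

If the integers $c^Tp_j$ are not all equal, then $c^Tw\le\sigma-1/d$. Since $c^Tx<\sigma+1$, we get $c^Tx^+\le\sigma$.

If they are all equal, then $c^Ty=c^Tw+\lambda(a^Ty-\delta)$ on $A$, where $c^Tw$ and $\lambda$ are integers. For $\lambda\le0$ we have $c^Tx^+\le c^Tw\le\sigma$. For $\lambda\ge1$ we have

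$$\sigma\ge c^Tw+\lfloor\lambda g\rfloor\ge c^Tw+\lambda g/2\ge c^Tx^+.$$

This proves the claim. The excess of $x^+$ is $g/(d+1)$. Starting from a point of $C\cap A$ with excess at least $(d+1)^k$, we therefore find a point of $C^{(k)}$ with positive excess. Hence $\Gamma(C)\le(n+1)^{\operatorname{rank}C}$. □

## 4. Proof of Theorem 1.1

We return to (1.1). Theorem 1.1 is contained in the following statement.

**Theorem 4.1.** *For a rational convex quadratic system, the following are equivalent.*

(i) *For every $t\in\{0,\frac12\}^n$ and every $M$, there is $r\in\mathbb Q^m$ with $\min_ir_i\ge M$ such that $t+C(r)$ has finite rank.*

(ii) *For every $M$ there is $M'$ such that $C_M\subset\operatorname{conv}\big(C_{M'}\cap(t+\mathbb Z^n)\big)$ for all $t\in\{0,\frac12\}^n$.*

(iii) *Condition* (1.2) *holds.*

(iv) *For every $h\in\mathbb R^n$ and every $M$, there is $M'$ such that each $x\in C_M$ admits $\eta\in Y$ with $x\pm(h+\eta)\in C_{M'}$.*

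(v) *The conclusions of Theorem* 1.1(a) *hold.*

*Proof.* We follow the cycle (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) ⇒ (v) ⇒ (i). The last implication is immediate.

For $J\subset I$, put

$$Y_J=\bigcap_{i\in J}\ker Q_i,\qquad W_J=\{\nu\in\mathbb R^J:b^\nu\perp Y_J\}.$$

Let $\Pi_J$ be the orthogonal projector onto $Y_J^\perp$. We need two elementary facts.

First, let $N\subset Y_J$ be a subspace. The image of $N$ under $\eta\mapsto(2(b^i)^T\eta)_{i\in J}$ is the orthogonal complement of $\{\nu\in\mathbb R^J:b^\nu\perp N\}$. This gives:

**(L)** Suppose that, as $x$ ranges over some set, $Q_\nu x$ is bounded for every $\nu\in\mathbb R^J$ with $b^\nu\perp N$. Then for such $x$ and bounded $h$, one can choose $\eta\in N$ so that $\nabla f_i(x)^T(h+\eta)$ is bounded for all $i\in J$.

Second, expanding $f_i(x\pm w)$ shows that

$$x\pm w\in C_{M'}\ \Longrightarrow\ |\nabla f_i(x)^Tw|+w^TQ_iw\le M'-f_i(x)\quad(i\in I).\tag{4.1}$$

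**(i) ⇒ (ii).** After translating the system, it suffices to treat $t=0$. We show, by induction on $m$, that finite rank for arbitrarily large right-hand sides implies the inclusion in (ii).

If $R=L$, then $C_M\subset B+L$ for a cube $B$ with integer vertices. The set $B+L$ is the convex hull of its integer points, and all $f_i$ are bounded on it. The inclusion follows.

Otherwise apply (D) with $G=R$. The subsystem defines $C(r)+\mathbb Rv$, and it inherits the hypothesis by Lemma 3.1. By induction there is $M_1\ge M$ with

$$C_M\subset(C_{M_1}+\mathbb Rv)_{\mathbb Z}.$$

Choose $r$ with $\min_i r_i\ge M_1$ such that $C(r)$ has finite rank $k$. Lemma 3.1 gives $C_M+kv\subset C(r)_{\mathbb Z}$. Hence $C_M\subset(C_{M'})_{\mathbb Z}$ for $M'=\max_i\big(r_i-k\ell_i(v)\big)$.

**(ii) ⇒ (iii).** We first prove a restricted form of (1.2):

$$Q_\nu x\ \text{ is bounded on }Z_J(M)\quad\text{for all }J\subset I,\ \nu\in W_J,\ M\ge0.\tag{4.2}$$

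*Step 1: proof of* (4.2). Suppose $x_k\in Z_J(M)$ and $|Q_\nu x_k|\to\infty$. Passing to a subsequence, assume that

$$\frac{Q_\nu x_k}{|Q_\nu x_k|}\to u\in Y_J^\perp,\qquad x_k-w_k\to\zeta\quad\text{with }w_k\in\mathbb Z^n.$$

Fix $t\in\{0,\frac12\}^n$. By (ii), $x_k$ is a convex combination $\sum_j\lambda_jq_j$ of points of $C_{M'}\cap(t+\mathbb Z^n)$. For $i\in J$,

$$\sum_j\lambda_j\Big[M'-f_i(q_j)+(q_j-x_k)^TQ_i(q_j-x_k)\Big]=M'-f_i(x_k)\le M'+M.$$

Each bracket is a sum of two nonnegative terms. Summing over $i\in J$, we find one of the points $q_j$, call it $p_k$, for which $f_i(p_k)$ ($i\in J$) and $\Pi_J(p_k-x_k)$ are bounded in $k$. Now

$$f_\nu(p_k)-f_\nu(x_k)=2(Q_\nu x_k+b^\nu)^T(p_k-x_k)+(p_k-x_k)^TQ_\nu(p_k-x_k).$$

Since $b^\nu\perp Y_J$, it follows that $(Q_\nu x_k)^T(p_k-x_k)$ is bounded.

The vectors $\Pi_J(p_k-w_k)$ are bounded and lie in $\Pi_J(t+\mathbb Z^n)$. This set is discrete because $\Pi_J$ is rational. Along a subsequence the vectors therefore equal $\Pi_J(t+w)$ for a fixed $w\in\mathbb Z^n$. Dividing by $|Q_\nu x_k|$ and passing to the limit gives $u^T(t+w-\zeta)=0$.

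Thus $u^T(\zeta-t)$ belongs to the group $H=u^T\mathbb Z^n$ for every $t\in\{0,\frac12\}^n$. Comparing $t=0$ with $t=e_l/2$ gives $u_l/2\in H$ for every $l$. So $H=2H$. This is impossible for a nonzero finitely generated subgroup of $\mathbb R$, and (4.2) follows.

*Step 2: from* (4.2) *to* (1.2). Suppose an elimination $\mu$ violates (1.2). Choose a maximal set $J\supset\operatorname{supp}\mu$ such that $Q_\mu x$ is unbounded on $Z_J(M)$ for some $M$, and fix such an $M$. By maximality, for each $M'\ge0$ there is a bound $\theta(M')$ for $|Q_\mu x|$ on all the sets $Z_{J\cup\{j\}}(M')$ with $j\notin J$. Looking at a first exit point gives:

**(P)** Suppose a continuous path starts in $C_{M'}$, and along it $|f_i|\le M'$ for $i\in J$ and $|Q_\mu x|>\theta(M')$. Then the path stays in $C_{M'}$.

We use (P) to find points $x\in Z_J(M)$ with

$$\rho:=|Q_\mu x|\ \text{ arbitrarily large},\qquad |x|=O(\rho^2).\tag{4.3}$$

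Let

$$V=\{y\in Y_J^\perp:Q_\nu y=0,\ (b^\nu)^Ty=0\ \text{ for all }\nu\in W_J\}.$$

For $\nu\in W_J$, both $Q_\nu x$ and $f_\nu(x)$ are bounded on $Z_J(M)$. Hence so are $x^TQ_\nu x$ and $(b^\nu)^Tx$. Thus $\Pi_Jx$ stays within bounded distance of $V$.

Take $x\in Z_J(M)$ with $\rho$ large. The map $Q_\mu$ is injective on the orthogonal complement of $V\cap\ker Q_\mu$ in $V$. So there is $y\in V\cap\ker Q_\mu$ with $|\Pi_Jx+y|=O(\rho)$.

For $0\le\tau\le1$, the vector $\big(f_i(x+\tau y)-f_i(x)\big)_{i\in J}$ is orthogonal to $W_J$. It can therefore be cancelled by a correction $\eta(\tau)\in Y_J$ that is continuous in $\tau$, with $\eta(0)=0$. Along the path $x+\tau y+\eta(\tau)$, the values $f_i$ ($i\in J$) and the vector $Q_\mu x$ stay constant.

Continue this path in a straight line to remove the component in

$$L_J=\{\eta\in Y_J:(b^i)^T\eta=0,\ i\in J\}.$$

The same quantities stay constant. By (P), the endpoint lies in $Z_J(M)$; call it $x$ again. It has the form $\Pi_Jx+\eta$ with $\eta\in Y_J\cap L_J^\perp$ and $|\Pi_Jx|=O(\rho)$. For $i\in J$,

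$$2(b^i)^T\eta=f_i(x)-f_i(\Pi_Jx)=O(\rho^2).$$

Hence $|\eta|=O(\rho^2)$, which proves (4.3).

For these points, $-f_j(x)\le-2(b^j)^Tx-\beta_j\le\kappa\rho^2$ for all $j\in I$, where $\kappa$ is a constant. Put $h=Q_\mu x/\rho$. By (4.2) and (L) with $N=Y_J$, there is $w\in h+Y_J$ such that $\nabla f_i(x)^Tw$ is bounded for $i\in J$. Then

$$\nabla f_\mu(x)^Tw=2\rho+2(b^\mu)^Tw$$

is bounded. Since $\mu$ is an elimination, $b^\mu$ lies in the range of $\sum_{j\in I}Q_j$. So for some constant $\kappa_0>0$ and all large $\rho$,

$$\sum_{j\in I}w^TQ_jw\ge\kappa_0\rho^2.$$

Fix $T>0$. On the segment $x+\tau w$, $|\tau|\le T$, we have $|f_i|\le M_T$ for $i\in J$, where $M_T\geq M$ is independent of $\rho$. Also $|Q_\mu(x+\tau w)|\ge\rho-O(T)$. For large $\rho$, (P) gives $x\pm Tw\in C_{M_T}$. By (4.1),

$$\kappa_0T^2\rho^2\le m(M_T+\kappa\rho^2).$$

Choosing $T^2>m\kappa/\kappa_0$ and letting $\rho\to\infty$ gives a contradiction.

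**(iii) ⇒ (iv).** We prove (iv) with $x$ restricted to $Z_J(M)$, for all $h$ and $M\ge0$, by descending induction on $J$. The case $J=\emptyset$ is (iv).

*Case 1: some $\eta_0\in Y\setminus L$ has $\ell_i(\eta_0)=0$ for all $i\in J$.* The line $x+\mathbb R\eta_0$ meets $C_M$ in a segment or a half-line. Each endpoint lies in some $Z_{J\cup\{j\}}(M)$ with $j\notin J$, where the induction hypothesis applies. For fixed $h$ and $M'$, the points that admit a suitable $\eta$ form a convex set that is stable under adding vectors of $R$. This set therefore contains $x$.

*Case 2: there is no such $\eta_0$.* Then, for some constant $\kappa$,

$$\max_{i\in I}|\ell_i(\eta)|\le\kappa\max_{i\in J}|\ell_i(\eta)|\qquad(\eta\in Y).\tag{4.4}$$

By (1.2) and (L) with $N=Y$, there is $w=h+\eta$ with $\eta\in Y$ and $\nabla f_i(x)^Tw$ bounded for $i\in J$. So on the segment $[x-w,x+w]$ we have $|f_i|\le M_1$ for $i\in J$, with $M_1\ge M$ independent of $x$. If this segment lies in $C_{M_1}$, we are done.

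Otherwise it contains a point $x_1=x+\tau w$ of some $Z_{J\cup\{j\}}(M_1)$ with $j\notin J$. The induction hypothesis, applied to $2h$, gives $\eta_1\in Y$ with

$$x_1\pm2(h+\eta_1)\in C_{M_2},$$

where $M_2$ is independent of $x$. By (4.1), $\nabla f_i(x_1)^T(h+\eta_1)$ is bounded for $i\in J$. So is

$$\nabla f_i(x_1)^Tw=\nabla f_i(x)^Tw+2\tau h^TQ_ih.$$

Their difference $\ell_i(\eta-\eta_1)$ is therefore bounded for $i\in J$, and by (4.4) for all $i\in I$. With $\sigma=\pm1-\tau\in[-2,2]$, we have

$$x\pm w=\big[x_1+\sigma(h+\eta_1)\big]+\sigma(\eta-\eta_1).$$

The bracket lies in $C_{M_2}$, and the last term changes each $f_i$ by a bounded amount. This completes the induction.

**(iv) ⇒ (v).** Property (iv) is preserved by invertible affine changes of variables, by changes of the constants, and by positive scaling of the $f_i$. So it suffices to treat $C=\{f_i\le0,\ i\in I\}$, where the $f_i$ have integer coefficients. By Theorem 1.2 we may assume $C_{\mathbb Z}\ne\emptyset$.

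Take any sequence $p_k\in C\cap\mathbb Z^n$, and put $s_{ik}=-f_i(p_k)\in\mathbb Z_{\ge0}$. Passing to a subsequence, there is $J\subset I$ such that $s_{ik}$ is constant for $i\in J$ and tends to infinity for $i\notin J$.

We claim that for each $h\in\mathbb Z^n$ there are $\eta_k\in Y\cap\mathbb Z^n$ with

$$\nabla f_i(p_k)^T(h+\eta_k)=\begin{cases}O(1),&i\in J,\\ o(s_{ik}),&i\notin J.\end{cases}\tag{4.5}$$

For $T\ge1$, apply (iv) to $Th$. By (4.1), there are $\eta_{k,T}\in Y$ and a constant $M_T$ with

$$|\nabla f_i(p_k)^T(h+\eta_{k,T})|\le(M_T+s_{ik})/T\qquad(i\in I).$$

For $i\in J$, the numbers $\ell_i(\eta_{k,T}-\eta_{k,1})$ are bounded in $k$. We can make them zero by adding to $\eta_{k,T}$ a vector of $Y$ that is bounded in $k$. After this change, the derivatives for $i\in J$ are bounded independently of both $k$ and $T$. For $i\notin J$ we still have

$$\limsup_{k}\ |\nabla f_i(p_k)^T(h+\eta_{k,T})|/s_{ik}\le1/T.$$

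Let $T$ tend to infinity slowly enough with $k$, and round to a nearest point of $Y\cap\mathbb Z^n$. This proves (4.5).

Extend a basis of $Y\cap\mathbb Z^n$ to a basis of $\mathbb Z^n$. Replace each added basis vector $h$ by the vector $h+\eta_k$ from (4.5). The new basis forms a unimodular matrix $U_k$, and

$$f_i(p_k+U_kw)=-s_{ik}+g_{ik}^Tw+w^T\tilde Q_iw,$$

where $\tilde Q_i$ does not depend on $k$. For $i\notin J$ we have $g_{ik}=o(s_{ik})$. For $i\in J$ the vectors $g_{ik}$ are bounded and integral, so they are constant along a further subsequence.

Along that subsequence, the inequalities with $i\in J$ define a fixed rational convex quadratic set $D\ni0$. The sets $D_k=U_k^{-1}(C-p_k)$ lie in $D$, and every point of $D$ lies in $D_k$ for all large $k$. By Lemma 3.2, the cone generated by $D\cap\mathbb Z^n$ is generated by finitely many of these points. Hence, for large $k$,

$$\operatorname{cone}(D_k\cap\mathbb Z^n)=\operatorname{cone}(D\cap\mathbb Z^n).\tag{4.6}$$

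Thus every sequence of tangent cones of $C_{\mathbb Z}$ at integer points has a subsequence in a single $GL_n(\mathbb Z)$-class. So there are only finitely many classes.

Finally, suppose $C_{\mathbb Z}$ has facets $F_k$ with $\gamma(F_k)\to\infty$. Choose $p_k\in F_k\cap\mathbb Z^n$ and apply the construction above. By (4.6), the integer hulls of $D_k$ and $D$ have the same affine hull. Moreover, the transformed inequality of $F_k$ defines one of the finitely many facets of $D_{\mathbb Z}$ through $0$. Since $D_k\subset D$, the gap $\gamma(F_k)$ is at most the gap of that facet for $D$. These finitely many gaps are finite by Lemma 3.3, a contradiction. Therefore $\Gamma(C)<\infty$, and Theorem 1.2 gives finite rank. □

We close this section with two explicit tests. Call $f_\mu$ *ellipsoidal* if $Q_\mu$ is positive or negative semidefinite and $b^\mu$ lies in its range. If $f_\mu$ is affine or ellipsoidal, then $Q_\mu x$ is bounded wherever $f_\mu$ is bounded.

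**Corollary 4.2.** *Suppose $f_\mu$ is affine or ellipsoidal for every nonzero elimination $\mu$ of minimal support. Then the conclusions of Theorem* 1.1(a) *hold. This applies if the forms $\ell_i$ are linearly independent on $Y$. It also applies if all $Q_i$ are nonnegative multiples of one matrix.*

*Proof.* Every elimination $\mu$ is a linear combination of eliminations $\nu$ of minimal support, with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$. Each such $f_\nu$ is bounded on $Z_{\operatorname{supp}\mu}(M)$, and hence so is $Q_\nu x$. This proves (1.2).

If the $\ell_i$ are independent, there is no nonzero elimination. If $Q_i=\alpha_iQ$, then for an elimination $\mu$ either $Q_\mu=0$, or $Q_\mu$ is semidefinite with range $Y^\perp\ni b^\mu$. □

**Corollary 4.3.** *Let $m=2$. Condition* (1.2) *fails if and only if $\ell_1,\ell_2$ span a one-dimensional space and, for a nonzero elimination $\mu$, the function $f_\mu$ is neither affine nor ellipsoidal.*

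*Proof.* If $\ell_1=\ell_2=0$, then $R=Y$. Each $C_M$ is then bounded modulo $Y$, and (1.2) holds. Corollary 4.2 covers every other case except the stated one.

In that case $Q_\mu x$ is unbounded on some level set of $f_\mu$. Indeed, if $b^\mu$ is outside the range of $Q_\mu$, we can adjust $f_\mu$ freely along $\ker Q_\mu$. Otherwise $Q_\mu$ is indefinite. We then start at a centre of the quadric and follow a direction $w$ with $w^TQ_\mu w=0$ and $Q_\mu w\ne0$.

Say $\ell_2\ne0$, so that $\mu_1\ne0$. Move each point of this level set along $Y$ until $f_2=0$. This changes neither $f_\mu$ nor $Q_\mu x$, and it makes $f_1=f_\mu/\mu_1$ constant. Thus (1.2) fails. □

## 5. Concluding remarks

Theorem 1.1 determines exactly which rational convex quadratic systems satisfy the Chvátal–Schrijver theorem for all rational right-hand sides and translates. By Theorem 4.1(ii), they are also the systems whose real solutions lie in the convex hull of the lattice solutions after a bounded relaxation of the constraints, for each half-integral translate of the lattice.

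Condition (1.2) concerns the whole family, and a particular member can have finite rank when it fails. For instance, adding $\frac13\le x_4\le\frac23$ to Example 2.2 gives a set of rank one. Theorem 1.2(b) is an exact criterion for an individual set, but we do not know whether it is decidable. Our compactness argument also gives no explicit bound on the rank in terms of the coefficients.
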